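# Complexity Analysis of Fredholm Kernel Classifiers: Nearly Optimal Bounds on Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Fredholm kernel classifiers use unlabeled data through an integral operator, and every entry of their kernel matrix is a double sum over the inputs. This letter determines their worst-case training cost, up to logarithmic factors, measured in black-box evaluations of the outer and inner kernels. For bounded kernels and a convex Lipschitz loss, a polynomial-time algorithm comes within $\varepsilon$ of the risk of the best Fredholm classifier of norm $R$ after $\tilde{\mathcal O}((R/\varepsilon)^3)$ evaluations, whereas subsampling uses order $(R/\varepsilon)^4$. For the hinge loss, the cubic order is necessary for every learner that returns a kernel expansion, and at fixed accuracy, order $R^3$ is necessary for every learner. If the outer kernel is positive semidefinite, $\tilde{\mathcal O}((R/\varepsilon)^2)$ evaluations suffice. The same method trains an ordinary support vector machine with $\tilde{\mathcal O}((R/\varepsilon)^{\max\{2,2s\}})$ evaluations when its hypothesis space has uniform covering exponent $s<2$.**

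## 1 Introduction

A kernel method turns a measure of similarity into a prediction rule, and much of its cost lies in evaluating that similarity. Fredholm learning (Que & Belkin, 2013; Que, Belkin, & Wang, 2014) uses two kernels. An inner Mercer kernel controls a weight function. An outer kernel, which may be indefinite or asymmetric, averages the weights over unlabeled data.

The statistical behavior of this scheme was analyzed by Tao, Yuan, and Song (2016) for regression and by Gong, Xu, and Chen (2017) for classification. Its cost is high. With $l$ labeled and $u$ unlabeled examples, forming the Fredholm kernel takes order $(l+u)^2$ evaluations, as do general solvers for related density-dependent kernels (Zhai, Pukdee, Jin, Balcan, & Ravikumar, 2024). The rate of Gong et al. is derived with $u$ of order $l^2$, which makes this count $l^4$. They close by asking for fast optimization methods.

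For a nonsmooth loss such as the hinge loss, the standard remedies all use order $\varepsilon^{-4}$ evaluations to reach excess risk $\varepsilon$. One can keep $\varepsilon^{-2}$ examples of each kind and evaluate all pairs, as in the landmark method of Balcan, Blum, and Srebro (2008). One can run stochastic gradient descent on the nested expectation (Hu, Zhang, Chen, & He, 2020), or a primal-dual method that spends $\varepsilon^{-2}$ evaluations on each labeled example (Wang & Yang, 2025). Multilevel gradient estimates do better, but their guarantees assume a smooth loss (Hu, Chen, & He, 2021). For ordinary kernel machines with the absolute loss, subsampling is known to be optimal in the worst case (Cesa-Bianchi, Mansour, & Shamir, 2015).

We show that the correct exponent for Fredholm classifiers is 3. The table lists our bounds for bounded kernels and a convex Lipschitz loss, without logarithms. The lower bounds are for the hinge loss.

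| Comparison class | Evaluations sufficient | Evaluations necessary |
|---|---|---|
| Any outer kernel, weights bounded by $R$ | $(R/\varepsilon)^4$, by subsampling | $R^4$ at fixed accuracy |
| Any outer kernel, inner norm at most $R$ | $(R/\varepsilon)^3$ | $R^3$ at fixed accuracy; $(R/\varepsilon)^3$ for kernel expansions |
| Positive semidefinite outer kernel, weights bounded by $R$ | $(R/\varepsilon)^2$ | not determined |
| Ordinary kernel ball, uniform covering exponent $s<2$ | $(R/\varepsilon)^{\max\{2,2s\}}$ | not determined |

The three new upper bounds come from one procedure. It starts with many examples whose features are known only roughly. It solves the rough problem, discards half of the examples, compensates with a linear term read from the dual solution, and examines the remaining half more accurately.

The procedure draws on multilevel sampling (Giles, 2008), linear variance corrections (Johnson & Zhang, 2013), repeated halving and chaining (Talagrand, 1990; Jambulapati, Lee, Liu, & Sidford, 2024), and Nyström approximation (Bach, 2013; Musco & Musco, 2017). The new point is that the dual correction leaves a nonnegative remainder whose mean is controlled by the excess risk. This takes the place of smoothness and strong convexity.

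Section 2 fixes the model. Section 3 states and proves the bounds, and section 4 lists what remains open.

## 2 Preliminaries

**2.1 Classification with Convex Losses.** Let $\rho$ be a distribution on $X\times\{-1,1\}$ with marginal $\rho_X$. A real function $g$ classifies by its sign. For a loss $\phi$ and a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$, write

$$\mathcal E(g)=\int\phi(yg(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(g)=\frac1n\sum_{i=1}^n\phi(y_ig(x_i)).$$

For the hinge loss $\phi(t)=(1-t)_+$, the risk $\mathcal E(g)$ bounds the misclassification error of $\operatorname{sgn}(g)$.

Let $K_{\mathcal H}$ be a positive semidefinite kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$, and put $\mathcal B_R=\{f:\|f\|_{\mathcal H}\le R\}$. All kernels are measurable, and all Hilbert spaces are separable.

**2.2 Fredholm Learning with Black-Box Kernels.** Given an outer kernel $K$ and a distribution $P$ on $X$, define

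$$(\mathcal K_Pf)(x)=\int K(x,t)f(t)\,dP(t).$$

If $\hat P$ is the empirical distribution of all $l+u$ inputs, the classifier of Gong et al. (2017) is the sign of $\mathcal K_{\hat P}f_\lambda$, where

$$f_\lambda=\arg\min_{f\in\mathcal H}\Big\{\frac1l\sum_{i=1}^l\phi\big(y_i(\mathcal K_{\hat P}f)(x_i)\big)+\lambda\|f\|_{\mathcal H}^2\Big\}.\tag{2.1}$$

We compare a learner with the benchmarks

$$\mathcal E_R=\inf_{f\in\mathcal B_R}\mathcal E(\mathcal K_Pf),\qquad \mathcal E_R^\infty=\inf_{\|f\|_\infty\le R}\mathcal E(\mathcal K_Pf).$$

The choice $P=\rho_X$ gives the statistical problem. Taking $\rho$ and $P$ to be empirical distributions gives the training problem.

**Definition 1.** *A black-box learner may draw any number of labeled examples from $\rho$ and unlabeled examples from $P$. It sees the labels, but it has access to the inputs only by evaluating $K$ or $K_{\mathcal H}$ at pairs of them. It may be adaptive and randomized, and its cost is the number of evaluations. A kernel expansion is a finite sum $\sum_jc_jK(\cdot,t_j)$ whose centers $t_j$ are drawn inputs.*

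The solution of equation 2.1 yields a kernel expansion.

## 3 Bounds of Kernel Evaluations

**Assumption 1 (boundedness condition).** The kernels satisfy $|K(x,t)|\le1$ and $K_{\mathcal H}(t,t)\le1$. The loss $\phi$ is convex and 1-Lipschitz.

This implies $\mathcal E_R^\infty\le\mathcal E_R$. The next assumption is used only in theorem 4.

**Assumption 2 (capacity condition).** For some $0<s<2$ and all $0<h\le1$, the ball $\mathcal B_1$ is covered by at most $\exp(C_sh^{-s})$ balls of radius $h$ in the uniform norm.

Each of our learners draws a labeled sample $\mathbf z$, builds a set $\mathcal G$ of functions, and returns some $\hat g\in\mathcal G$. Adding and subtracting terms gives the following decomposition.

**Proposition 1.** *For any comparison function $g_0$, we have $\mathcal E(\hat g)-\mathcal E(g_0)=\mathcal S+\mathcal A+\mathcal T$, where*

$$\begin{aligned}
\mathcal S&=\mathcal E(\hat g)-\mathcal E_{\mathbf z}(\hat g)+\mathcal E_{\mathbf z}(g_0)-\mathcal E(g_0),\\
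\mathcal A&=\min_{g\in\mathcal G}\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(g_0),\\
\mathcal T&=\mathcal E_{\mathbf z}(\hat g)-\min_{g\in\mathcal G}\mathcal E_{\mathbf z}(g)
\end{aligned}$$

*are the sample, hypothesis, and optimization errors.*

Throughout, $0<\varepsilon\le R$ and $0<\delta<1$, and $\tilde{\mathcal O}$ hides powers of $\log(2R/(\varepsilon\delta))$.

**Theorem 1.** *Under assumption 1, there is a black-box learner that makes $\tilde{\mathcal O}((R/\varepsilon)^3)$ evaluations of $K$ and $K_{\mathcal H}$ in total and returns a kernel expansion $\hat g$ with*

$$\mathcal E(\hat g)\le\mathcal E_R+\varepsilon$$

*with probability at least $1-\delta$. It draws $\tilde{\mathcal O}((R/\varepsilon)^2)$ examples and runs in time polynomial in $R/\varepsilon$ and $\log(1/\delta)$.*

**Remark 1.** No capacity, noise, or smoothness condition is needed. The output competes with every Fredholm classifier of norm $R$, but its own weights need not come from a function in $\mathcal B_R$.

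**Theorem 2.** *Let $\phi$ be the hinge loss and $P=\rho_X$. There are absolute constants $c,C>0$ such that each statement below holds for a suitable finite set $X$ and kernels satisfying assumption 1. The set and the kernels depend only on $R$ and $\varepsilon$.*

*(a) Let $R\ge C$. Suppose a black-box learner predicts the label of a fresh input using at most $cR^3$ evaluations for training and prediction together. Then for some $\rho$ with $\mathcal E_R\le0.01$, it errs with probability at least $0.45$.*

*(b) Let $R\ge16$, $\varepsilon\le1/16$, and $R/\varepsilon\ge C$. Suppose that for every $\rho$, a black-box learner returns a kernel expansion with $\mathcal E(\hat g)\le\mathcal E_R+\varepsilon$ with probability at least $2/3$. Then its worst-case cost is at least $c(R/\varepsilon)^3$.*

*(c) Statement (a) holds with $cR^4$ in place of $cR^3$ if $\mathcal E_R$ is replaced by $\mathcal E_R^\infty$.*

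**Remark 2.** Part (a) places no restriction on the form of the prediction or on computing time. It also covers learners that postpone all work until the test input arrives. Part (c) shows that the landmark method is optimal, at fixed accuracy, for the signed-weight version of the similarity model of Balcan et al. (2008). Thus the inner kernel saves a factor $R$, up to logarithms.

**Theorem 3.** *Under assumption 1, suppose that $K$ is positive semidefinite. Then a polynomial-time black-box learner makes $\tilde{\mathcal O}((R/\varepsilon)^2)$ evaluations of $K$, makes none of $K_{\mathcal H}$, and returns a kernel expansion with $\mathcal E(\hat g)\le\mathcal E_R^\infty+\varepsilon$ with probability at least $1-\delta$.*

**Remark 3.** The Fredholm framework allows an indefinite outer kernel. Theorems 2 and 3 show that this freedom has a polynomial cost in the worst case.

**Theorem 4.** *Under assumptions 1 and 2, a polynomial-time black-box learner makes $\tilde{\mathcal O}((R/\varepsilon)^{\max\{2,2s\}})$ evaluations of $K_{\mathcal H}$ and returns $\hat g\in\mathcal B_R$ with $\mathcal E(\hat g)\le\inf_{f\in\mathcal B_R}\mathcal E(f)+\varepsilon$ with probability at least $1-\delta$. The constants depend on $s$ and $C_s$.*

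**Remark 4.** At accuracy $l^{-1/2}$ and fixed $R$, the Nyström method for Lipschitz losses uses about $l^{1+s/2}$ evaluations (Della Vecchia, Mourtada, De Vito, & Rosasco, 2021). That result needs only eigenvalue decay, which is weaker than assumption 2. Under assumption 2, theorem 4 lowers the count to $\tilde{\mathcal O}(l+l^s)$, which is nearly linear for $s\le1$.

For a nonnegative loss, comparison with $f=0$ gives $\|f_\lambda\|_{\mathcal H}^2\le\phi(0)/\lambda$. Theorems 1 and 3, applied to empirical distributions, therefore have the following consequence.

**Corollary 1.** *Under assumption 1, let $\phi\ge0$, $\phi(0)>0$, and $R=\sqrt{\phi(0)/\lambda}$. For any $u$, a kernel expansion whose training risk exceeds that of $\mathcal K_{\hat P}f_\lambda$ by at most $R/\sqrt l$ can be found with probability at least $1-\delta$ using $\tilde{\mathcal O}(l^{3/2})$ evaluations. If $K$ is positive semidefinite, $\tilde{\mathcal O}(l)$ suffice.*

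We turn to the proofs. For an integer $J\ge1$ chosen later, set

$$\gamma=2^{-J},\qquad n=\gamma^{-2},\qquad L=\log\frac2{\gamma\delta}.$$

The letter $C$ denotes constants, and $B$ denotes the unit ball of the Hilbert space at hand. "With high probability" means with probability at least $1-e^{-C_1L}$, given all earlier draws, where $C_1$ can be made as large as we wish by enlarging the other constants. We use $\mathcal O(J^2)$ such events, so they hold together with probability at least $1-\delta$.

**3.1 Estimation of Sample and Hypothesis Errors.** We need three standard inequalities.

**Lemma 1.** *(i) (Pinelis, 1994). If $\zeta_j$ are independent centered vectors in a Hilbert space with $\|\zeta_j\|\le c_j$, then*

$$\operatorname{Prob}\Big\{\Big\|\sum_j\zeta_j\Big\|\ge t\Big\}\le2\exp\Big(-\frac{t^2}{2\sum_jc_j^2}\Big).$$

*(ii) (Tropp, 2012). If $Y_1,\dots,Y_q$ are independent $d\times d$ matrices with $0\preceq Y_j\preceq bI$ and $\mathbb EY_j=I$, then $q^{-1}\sum_jY_j\succeq I/2$ with probability at least $1-de^{-q/(8b)}$.*

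*(iii) (Tropp, 2012). Let $Z$ be a sum of independent centered $d_1\times d_2$ matrices of norm at most $b$, with $\|\mathbb EZZ^\top\|\le v$ and $\|\mathbb EZ^\top Z\|\le v$. Then*

$$\operatorname{Prob}\{\|Z\|\ge t\}\le(d_1+d_2)\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

Write $\Pi_U$ for the orthogonal projection onto $U$, and $\Pi_U^\perp=I-\Pi_U$. The next lemma is the usual Nyström estimate.

**Lemma 2.** *Let $\zeta$ be a random vector with $\|\zeta\|\le1$ in a subspace of dimension at most $2n$. Let $\Sigma=\mathbb E\,\zeta\otimes\zeta$ and $0<\theta\le1$. Draw $\lceil CL/\theta\rceil$ copies of $\zeta$, with empirical second moment $\hat\Sigma$ and span $U$. With high probability,*

$$\Sigma\preceq2\hat\Sigma+\theta I,\qquad \|\Pi_U^\perp\Sigma\Pi_U^\perp\|\le\theta.$$

**Proof.** Apply lemma 1(ii) to $(\Sigma+\theta I)^{-1/2}(\zeta\otimes\zeta+\theta I)(\Sigma+\theta I)^{-1/2}$, with $b=2/\theta$. The second claim follows from the first because $\hat\Sigma$ vanishes on $U^\perp$. □

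If $U$ is spanned by $q$ kernel sections, their Gram matrix costs $q^2$ evaluations. Projecting another section onto $U$ then costs $q$ more.

Draw $n$ labeled examples $(x_i,y_i)$ and, independently, $t_1,\dots,t_n$ from $P$. In each case below we define a map $\psi$ with $\|\psi(x)\|\le2$ and a number $R'\le2R$, and we set

$$\mathcal G=\{R'\langle\psi(\cdot),w\rangle:w\in B\}.$$

*Case A (theorem 1).* Put $\Phi_j=K_{\mathcal H}(\cdot,t_j)$. Apply lemma 2 with $\theta=\gamma$ to the uniform distribution on these vectors, obtaining $U$. Let $G$ and $M_0$ be the Gram matrices of $\Phi_j/\sqrt n$ and $\Pi_U\Phi_j/\sqrt n$, respectively. The difference $G-M_0$ is the Gram matrix of the residuals, so

$$G\preceq M:=M_0+\gamma I,\qquad \operatorname{tr}M_0\le1.$$

Define $a(x)=n^{-1/2}(K(x,t_j))_{j\le n}$, $\psi=M^{1/2}a$, and $R'=R$. Computing $M$ costs at most $CL^2\gamma^{-3}$ evaluations of $K_{\mathcal H}$, and no others will be made.

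*Case B (theorem 3).* Let $\varphi(x)=K(\cdot,x)$, an element of the RKHS $\mathcal H_K$ of the outer kernel. Apply lemma 2 with $\theta=\gamma$ to the uniform distribution on the $2n$ vectors $\varphi(x_i),\varphi(t_j)$. Call the resulting span $V$ and the empirical second moment $M_0$. On $V$, define $M=M_0+\gamma I$, $a=\Pi_V\varphi$, and $\psi=M^{1/2}a$, and take $R'=2R$. Again $\operatorname{tr}M_0\le1$. The cost is at most $CL^2\gamma^{-2}$.

*Case C (theorem 4).* Take $\psi(x)=K_{\mathcal H}(\cdot,x)$ and $R'=R$.

Fix a function $f_0$ that attains the relevant benchmark within $R\gamma$. Put $g_0=\mathcal K_Pf_0$ in cases A and B, and $g_0=f_0$ in case C.

**Proposition 2.** *In all three cases, $\mathcal S+\mathcal A\le CR\gamma\sqrt L$ with high probability.*

**Proof.** Every member of $\mathcal G$ is a linear function, of norm at most $3R$, of a feature map bounded by 1 that is independent of the labeled sample. This map is $a$, $\varphi$, and $\psi$ in the three cases. The Rademacher bound for such classes (Bartlett & Mendelson, 2002), together with lemma 1(i) for $g_0$, gives $\mathcal S\le CR\sqrt{L/n}$.

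In case C we have $g_0\in\mathcal G$, so $\mathcal A\le0$. In the other cases let $g_1=n^{-1}\sum_jf_0(t_j)K(\cdot,t_j)$. Given the labeled sample, lemma 1(i) shows that the root mean square of $g_1-g_0$ over the $x_i$ is at most $CR\sqrt{L/n}$. Since $\phi$ is Lipschitz, it remains to approximate $g_1$ by a member of $\mathcal G$.

In case A, let $\mathbf f=n^{-1/2}(f_0(t_j))_j$. For every vector $h$,

$$\langle\mathbf f,h\rangle^2\le R^2h^\top Gh\le R^2h^\top Mh.$$

Thus $\mathbf f\in RM^{1/2}B$, and $g_1=\langle a(\cdot),\mathbf f\rangle\in\mathcal G$.

In case B, lemma 2 gives, for all $h\in\mathcal H_K$,

$$\max\Big\{\frac1n\sum_ih(x_i)^2,\ \frac1n\sum_jh(t_j)^2\Big\}\le4\langle h,(M_0+\gamma I)h\rangle.\tag{3.1}$$

Since $|f_0|\le R$, it follows that $\langle g_1,h\rangle^2\le4R^2\langle h,(M_0+\gamma I)h\rangle$. Taking $h\in V$ shows that $\Pi_Vg_1\in\mathcal G$. Taking $h=\Pi_V^\perp g_1$ shows that this remainder has norm at most $2R\sqrt\gamma$. By equation 3.1, its root mean square over the $x_i$ is at most $4R\gamma$. □

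Put $\psi_i=\psi(x_i)$. Let $r=1$ in cases A and B, and $r=\max\{1,s\}$ in case C.

**Lemma 3.** *For $\gamma\le h\le1$, the set $\{(\langle\psi_i,w\rangle)_{i\le n}:w\in B\}$ is covered by at most $\exp(CLh^{-r})$ balls of radius $h$ in $\ell_\infty^n$.*

**Proof.** Case C follows from assumption 2. Otherwise we use Sudakov's inequality and its dual (Ledoux & Talagrand, 1991, sec. 3.3). The first covers $M_0^{1/2}B$ by $\exp(Ct^{-2}\operatorname{tr}M_0)$ Euclidean balls of radius $t$. The second covers $B$ by $\exp(Ct^{-2}(\mathbb E\|\mathbf g\|_*)^2)$ balls of radius $t$ in any seminorm $\|\cdot\|_*$, where $\mathbf g$ is standard gaussian.

We have $M^{1/2}B\subset M_0^{1/2}B+\sqrt\gamma B$. Hence $M^{1/2}B$ is covered by $\exp(C/h)$ Euclidean balls of radius $2\sqrt h$. Take $\|v\|_*=\max_i|\langle a(x_i),v\rangle|$, for which $(\mathbb E\|\mathbf g\|_*)^2\le2\log(2n)$. Each Euclidean ball is then covered by $\exp(CL/h)$ balls of radius $h$ in this seminorm. □

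**3.2 Estimation of Optimization Error.** Define $\phi_i(t)=\phi(R'y_it)/R'$ on $[-2,2]$, and continue it along tangent lines outside that interval. These functions are convex and 1-Lipschitz. The task is to minimize

$$F_0(w)=\frac1n\sum_{i=1}^n\phi_i(\langle\psi_i,w\rangle)$$

over $B$ without computing all the $\psi_i$.

**Definition 2.** *Vectors $(\hat\psi_i)_{i\in I}$ form an $\eta$-sketch on $I$ if*

$$\sup_{w\in B}\frac1{|I|}\sum_{i\in I}|\langle\psi_i-\hat\psi_i,w\rangle|\le\eta,\qquad \frac1{|I|}\sum_{i\in I}\|\psi_i-\hat\psi_i\|^2\le\eta^{2-r}.$$

Set $\bar k=\lceil(2-r)J\rceil$, $N_k=2^{-k}n$, and $\eta_k=2^{-k/(2-r)}$. Then $\bar k\le J$ and $\eta_{\bar k}\le\gamma$. For $k<\bar k$,

$$\eta_k\ge\gamma,\qquad N_k\ge\gamma^{-r},\qquad \eta_k^{2-r}=\gamma^2N_k.\tag{3.2}$$

**The halving procedure.** Start with $I_0=\{1,\dots,n\}$ and $\Lambda_0=0$. For $k=0,\dots,\bar k$, do the following.

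1. Compute an $\eta_k$-sketch on $I_k$, and put
$$\hat F_k(w)=\Lambda_k(w)+\frac1{N_k}\sum_{i\in I_k}\phi_i(\langle\hat\psi_i,w\rangle).$$

2. Find $\hat w_k\in B$ and affine functions $T_i$, each an average of tangent lines of $\phi_i$, such that
$$\Lambda_k(w)+\frac1{N_k}\sum_{i\in I_k}T_i(\langle\hat\psi_i,w\rangle)\ge\hat F_k(\hat w_k)-\gamma\quad\text{for all }w\in B.\tag{3.3}$$

3. If $k=\bar k$, return $\hat w=\hat w_k$. Otherwise split $I_k$ into pairs. Independently in each pair, give one index the sign $\sigma_i=1$ and the other the sign $-1$, at random. Set
$$I_{k+1}=\{i\in I_k:\sigma_i=1\},\qquad \Lambda_{k+1}(w)=\Lambda_k(w)-\frac1{N_k}\sum_{i\in I_k}\sigma_iT_i(\langle\hat\psi_i,w\rangle).$$

Each $\Lambda_k$ is affine, so each $\hat F_k$ is convex. The appendix carries out step 2 in polynomial time. The learner returns $\hat g=R'\langle\psi(\cdot),\hat w\rangle$.

Fix a stage $k<\bar k$, and define the remainders

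$$e_i(w)=(\phi_i-T_i)(\langle\psi_i,w\rangle),\qquad \bar e(w)=\frac1{N_k}\sum_{i\in I_k}e_i(w).$$

The function $\phi_i-T_i$ is 2-Lipschitz, and every tangent line touches $\phi_i$ somewhere in $[-2,2]$. Therefore $0\le e_i\le8$ on $B$.

**Lemma 4.** *With high probability over the signs, for all $w\in B$,*

$$\Big|\frac1{N_k}\sum_{i\in I_k}\sigma_ie_i(w)\Big|\le CL^{3/2}\sqrt{\frac{\bar e(w)^{2-r}}{N_k}}+4\gamma.$$

**Proof.** Write $e=(e_i(w))_i$ and $h_j=2^{-j}$ for $0\le j\le J$. By lemma 3, $e$ is within $2h_j$, in every coordinate, of a member $\tilde e^j$ of a fixed set of size at most $\exp(CLh_j^{-r})$. Put $e^j=(\tilde e^j-2h_j)_+$ coordinatewise, and $e^{-1}=0$. Then

$$0\le e^j\le e,\qquad e-e^j\le4h_j.$$

The increment $d^j=e^j-e^{j-1}$ thus satisfies $|d_i^j|\le\min\{e_i,8h_j\}$. Since $0<2-r\le1$, concavity gives

$$\|d^j\|_2^2\le(8h_j)^r\sum_ie_i^{2-r}\le(8h_j)^rN_k\bar e^{\,2-r}.$$

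As $w$ varies, $d^j$ takes at most $\exp(CLh_j^{-r})$ values. Apply lemma 1(i) to the independent pairs, and take a union bound. With high probability, for all $j$ and $w$,

$$|\langle\sigma,d^j\rangle|\le C\|d^j\|_2\sqrt{Lh_j^{-r}}\le C\sqrt{LN_k\bar e^{\,2-r}}.$$

Sum over the $J+1\le CL$ levels, and use $0\le e-e^J\le4\gamma$. □

**Proposition 3.** *If step 1 produces the required sketches, then $\mathcal T\le CRL^5\gamma$ with high probability.*

**Proof.** Let $F_k$ be defined as $\hat F_k$ is, with $\psi_i$ in place of $\hat\psi_i$ and with the same $\Lambda_k$. Put $D_k=F_k-\min_BF_k$.

The first sketch condition gives $|F_k-\hat F_k|\le\eta_k$ on $B$. It also lets us replace $\hat\psi_i$ by $\psi_i$ in equation 3.3 at a cost of $\eta_k$. Consequently, for $k<\bar k$,

$$\bar e(w)=F_k(w)-\Lambda_k(w)-\frac1{N_k}\sum_{i\in I_k}T_i(\langle\psi_i,w\rangle)\le D_k(w)+3\eta_k.\tag{3.4}$$

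Let $\alpha_i\in[-1,1]$ be the slope of $T_i$. Step 3 gives the identity

$$F_{k+1}(w)-F_k(w)=\frac1{N_k}\sum_{i\in I_k}\sigma_ie_i(w)+\Big\langle\frac1{N_k}\sum_{i\in I_k}\sigma_i\alpha_i(\psi_i-\hat\psi_i),\,w\Big\rangle.$$

By lemma 1(i) and the second sketch condition, the vector in the last term has norm at most $C(L\eta_k^{2-r}/N_k)^{1/2}=C\gamma\sqrt L$ with high probability. Combining this with lemma 4 and equations 3.2 and 3.4 yields, on $B$,

$$|F_{k+1}-F_k|\le CL^{3/2}\big(D_k^{1-r/2}\gamma^{r/2}+\gamma\big).$$

Because $r\ge1$, we have $D^{1-r/2}\gamma^{r/2}\le\sqrt{\gamma D}+\gamma$ for all $D\ge0$. The arithmetic-geometric mean inequality now gives

$$|F_{k+1}-F_k|\le\frac{D_k}{2J}+CL^4\gamma.$$

Apply this at $w$ and at a minimizer $w_k^*$ of $F_k$:

$$D_{k+1}(w)\ge F_{k+1}(w)-F_{k+1}(w_k^*)\ge\Big(1-\frac1{2J}\Big)D_k(w)-CL^4\gamma.$$

There are at most $J$ halvings, so $D_{\bar k}\ge D_0/2-CL^5\gamma$ on $B$.

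Since $T_i\le\phi_i$, equation 3.3 shows that $\hat w$ minimizes $\hat F_{\bar k}$ within $\gamma$. Hence $D_{\bar k}(\hat w)\le3\gamma$, and so $D_0(\hat w)\le CL^5\gamma$. Finally, $\mathcal T=R'D_0(\hat w)$. □

**3.3 Estimation of the Number of Evaluations.** It remains to construct the sketches.

**Proposition 4.** *With high probability, the sketches for all stages can be computed with at most $CL^4\gamma^{-3}$ evaluations in case A, $CL^4\gamma^{-2}$ in case B, and $CL^4\gamma^{-2r}$ in case C.*

**Proof.** Fix a stage, and write $I,N,\eta$ for $I_k,N_k,\eta_k$. In cases A and B, we have $N=\eta\gamma^{-2}$ and $\gamma\le\eta\le1$.

*Case A.* Let $A$ be the $N\times n$ matrix with rows $a(x_i)$, $i\in I$. Its entries are bounded by $\gamma$. For a large constant $C_0$, evaluate each entry independently with probability

$$\nu=\min\{1,\ C_0L\gamma/\eta\}.$$

Divide the evaluated entries by $\nu$ and set the others to zero, obtaining $\hat A$. With high probability this takes at most $2C_0L\gamma^{-3}$ evaluations. Let the $\hat\psi_i$ be the rows of $\hat AM^{1/2}$.

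If $\nu=1$, the sketch is exact. Otherwise the entries of $A-\hat A$ are independent and centered, are bounded by $\eta/(C_0L)$, and have variance at most $\gamma\eta/(C_0L)$. Put $Z=(A-\hat A)M^{1/2}$. Using $\|M\|\le2$ and $\operatorname{tr}M\le2/\gamma$, we find

$$\|\mathbb EZZ^\top\|\le\frac{2\eta}{C_0L},\qquad \|\mathbb EZ^\top Z\|\le\frac{2\gamma\eta N}{C_0L},\qquad \mathbb E\|Z\|_F^2\le\frac{2\eta N}{C_0L}.$$

The first two quantities are at most $2\eta^2N/(C_0L)$, because $\eta N\ge1$ and $\gamma\le\eta$. Each entry of $A-\hat A$ contributes to $Z$ a rank-one summand of norm at most $2\eta/(C_0L)$.

Apply lemma 1(iii) to $Z$, and again to $Z$ written as a column vector. With high probability,

$$\|Z\|\le\eta\sqrt N,\qquad \|Z\|_F^2\le\eta N.$$

These imply the two sketch conditions.

*Case B.* At the last stage, where $N=1/\gamma$, compute the $\psi_i$ exactly. This costs at most $CL\gamma^{-2}$ evaluations.

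At the other stages, $\eta\ge2\gamma$. Let $\Sigma_I=N^{-1}\sum_{i\in I}\varphi(x_i)\otimes\varphi(x_i)$. Mix the uniform distribution on these $N$ vectors equally with the uniform distribution on the draws that define $V$. The mixture has second moment $(\Sigma_I+M_0)/2$. Lemma 2 with $\theta=\eta/4$ gives a span $U$ of at most $CL/\eta$ sections such that

$$\|\Pi_U^\perp\Sigma_I\Pi_U^\perp\|\le\eta/2,\qquad \|\Pi_U^\perp M_0\Pi_U^\perp\|\le\eta/2.$$

Set $\hat\psi_i=M^{1/2}\Pi_V\Pi_U\varphi(x_i)$. This costs at most $C(N+L/\gamma)L/\eta\le CL^2\gamma^{-2}$ evaluations.

We have $\psi_i-\hat\psi_i=S\varphi(x_i)$, where $S=M^{1/2}\Pi_V\Pi_U^\perp$ satisfies $\|S\|^2\le\eta/2+\gamma\le\eta$. This gives the second sketch condition. Since $S^*w\in U^\perp$, we also have, for $w\in B$,

$$\frac1N\sum_{i\in I}\langle\psi_i-\hat\psi_i,w\rangle^2=\langle S^*w,\Sigma_IS^*w\rangle\le\eta^2/2,$$

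which gives the first.

*Case C.* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma_I=N^{-1}\sum_{i\in I}\psi_i\otimes\psi_i$. In the empirical $L^2$ space, the image of $\mathcal B_1$ contains a $j$-dimensional ball of radius $\sqrt{\mu_j}$. Covering it at half that radius takes at least $2^j$ balls. Assumption 2 therefore gives $\mu_j\le Cj^{-2/r}$.

We enlarge a span $U$ by adaptive sampling, as in Deshpande, Rademacher, Vempala, and Wang (2006). Suppose $\Sigma'=\Pi_U^\perp\Sigma_I\Pi_U^\perp$ has norm at most $\theta$. Initially this holds with $U=\{0\}$ and $\theta=1$. Then

$$\tau:=\operatorname{tr}\Sigma'\le\sum_j\min\{\theta,\mu_j\}\le C\theta^{1-r/2}.\tag{3.5}$$

If $\tau\le\theta/2$, the norm is already at most $\theta/2$. Otherwise sample the normalized residuals $\Pi_U^\perp\psi_i/\|\Pi_U^\perp\psi_i\|$ with probabilities proportional to $\|\Pi_U^\perp\psi_i\|^2$. Their second moment is $\Sigma'/\tau$. By lemma 2 with parameter $\theta/(2\tau)$, adjoining $CL\theta^{-r/2}$ sampled sections to $U$ reduces the norm to at most $\theta/2$.

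Repeat until $\theta$ is a sufficiently small constant times $\eta^2$. The norm bound and equation 3.5 then show that $\hat\psi_i=\Pi_U\psi_i$ is an $\eta$-sketch. At most $CL\eta^{-r}$ sections have been used. Since $r\ge1$ and $\eta\ge\gamma/C$, the projections cost at most

$$CLN\eta^{-r}=CL\gamma^{-2}\eta^{2-2r}\le CL\gamma^{-2r}.$$

The procedure works in the span of the sections chosen at all stages. Their joint Gram matrix costs at most $CL^4\gamma^{-2r}$.

In each case, summing over the at most $J+1$ stages gives the claim. □

**Proof of Theorems 1, 3, and 4.** Propositions 1 through 4 show that with probability at least $1-\delta$, the risk of $\hat g$ exceeds the benchmark by at most $CRL^5\gamma$. Choose the smallest $J$ for which this is at most $\varepsilon$. Then $1/\gamma=\tilde{\mathcal O}(R/\varepsilon)$. The evaluation counts follow from section 3.1 and proposition 4, and the learner stops if it would exceed them. The appendix bounds the running time. □

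**3.4 Estimation from Below.** The hard instances hide the label in the mean of a row of random signs, shifted by an unknown linear form. A learner must identify that form from single entries, much as in learning with partially observed attributes (Cesa-Bianchi, Shalev-Shwartz, & Shamir, 2011).

Put $\theta=4/R$ in parts (a) and (c), and $\theta=640\varepsilon/R$ in part (b). By the choice of $C$, we may assume $R\ge16$ and $\theta\le1/40000$. Choose a prime

$$p\in\Big[\frac1{400\theta},\frac1{200\theta}\Big]\ \text{ in (a) and (b)},\qquad p\in\Big[\frac1{2(800\theta)^2},\frac1{(800\theta)^2}\Big]\ \text{ in (c)}.$$

In all cases, $p\ge100$, $p\theta\ge1/400$, and $\theta\sqrt p\le1/800$.

For a polynomial $\xi$ of degree at most 4 over $\mathbb F_p$, let

$$b(\xi)=\big(\cos(2\pi\xi(t)/p),\ \sin(2\pi\xi(t)/p)\big)_{t\in\mathbb F_p}\in[-1,1]^{2p}.$$

Then $\|b(\xi)\|^2=p$, and $\mathbb Eb(\xi)=0$ when $\xi$ is uniform. Call two polynomials linked if their difference is constant. Weil's (1948) bound on exponential sums gives

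$$|\langle b(\xi),b(\xi')\rangle|\le3\sqrt p\quad\text{if }\xi\text{ and }\xi'\text{ are not linked}.\tag{3.6}$$

Let $\beta=100\theta/\sqrt p$, and let $m$ be a large integer. For $v\in[-\beta,\beta]^{2p}$, generate $x=(\xi,\omega,\kappa,j)$ and $y$ from $\rho_v$ as follows. The variables $y,\xi,\kappa,j$ are independent.

- In (a) and (c), $y$ is a fair sign and $y^\circ=y$. In (b), $y=1$ with probability $3/4$, and $y^\circ=1$ always.
- The polynomial $\xi$ is uniform, and $j$ is uniform on $\{1,\dots,m\}$.
- The block index $\kappa$ equals $0$ with probability $1/2$, and each of $1,\dots,2p$ with probability $1/(4p)$.
- Given these, $\omega_1,\dots,\omega_m$ are independent signs with mean $4y^\circ/R-\langle v,b(\xi)\rangle$.

This mean lies in $[-1/2,1/2]$, since $|\langle v,b(\xi)\rangle|\le2p\beta\le1/4$. Define

$$K(x,x')=\begin{cases}\omega_{j'},&\kappa'=0,\\ b_{\kappa'}(\xi),&\kappa'\ne0,\end{cases}\qquad K_{\mathcal H}(x,x')=\mathbf 1\{\kappa=\kappa'\}.$$

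Let $f_v$ equal $R/2$ on block $0$ and $Rpv_\kappa$ on block $\kappa\ne0$. Then $\|f_v\|_\infty\le R$. In (a) and (b), we also have

$$\|f_v\|_{\mathcal H}^2\le R^2\big(1/4+2\cdot10^4p^2\theta^2\big)\le R^2.$$

Moreover,

$$(\mathcal K_Pf_v)(x)=\frac R4\Big(\frac1m\sum_{i=1}^m\omega_i+\langle v,b(\xi)\rangle\Big),$$

so $\mathbb E|\mathcal K_Pf_v-y^\circ|\le R/(4\sqrt m)$. For large $m$, the benchmark is therefore at most $0.01$ in (a) and (c), and at most $1/2+\varepsilon$ in (b).

Give $v$ the prior density $\varpi(v)=\prod_i\beta^{-1}\cos^2(\pi v_i/(2\beta))$ on the cube.

We give the learner extra information for free. It sees $\kappa$ and $j$ for every input, and $y$ for every input except the test input. When it evaluates $K(x,x')$, it sees the polynomial of $x$ and then the requested sign, if any. Call everything it sees, including its own random choices, its record.

**Lemma 5.** *Fix $\xi_0$, and let $\Delta=2\theta b(\xi_0)/p$.*

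*(i) We have $\int\min\{\varpi(v),\varpi(v-\Delta)\}\,dv\ge0.96$.*

*(ii) Let $v$ and $v-\Delta$ lie in the cube. Run a learner with at most $Q=10^{-5}p/\theta^2$ evaluations under $\rho_v$ and under $\rho_{v-\Delta}$. Give it either no test input, or a test input with polynomial $\xi_0$ whose signs have the same mean in both runs. Then the two records are within total variation $0.05$.*

**Proof.** (i) The square root of each factor of $\varpi$ has a derivative of squared $L^2$ norm $\pi^2/(4\beta^2)$. Squared Hellinger distance is subadditive over products. Hence the total variation between $\varpi$ and its translate is at most $\pi\|\Delta\|/(2\beta)=\pi/100$.

(ii) Stop the learner if it uncovers a training polynomial linked with $\xi_0$. Each newly uncovered polynomial is uniform and independent of the past, so this has probability at most $Qp^{-4}$ in either run.

Before stopping, the runs differ only in the means of the training signs. By equation 3.6, these means differ by at most $6\theta/\sqrt p$. Two signs with means $a,a'\in[-1/2,1/2]$ have Kullback-Leibler divergence at most $\frac43(a-a')^2$. Each evaluation therefore contributes at most $48\theta^2/p$. The chain rule and Pinsker's inequality bound the total variation by

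$$\sqrt{24Q\theta^2/p}+2Qp^{-4}\le0.016+3.2/p\le0.05.\qquad\square$$

**Proof of Theorem 2.** The number $Q$ is of order $\theta^{-3}$ in (a) and (b), and of order $\theta^{-4}$ in (c). Consider a learner that makes at most $Q$ evaluations.

*Parts (a) and (c).* Condition on the test polynomial $\xi_0$. We have $\langle\Delta,b(\xi_0)\rangle=2\theta=8/R$. Thus the test signs have the same mean under parameter $v$ with label $1$ as under parameter $v-\Delta$ with label $-1$. By lemma 5(ii), the error probabilities in these two situations sum to at least $0.95$.

Integrate against $\min\{\varpi(v),\varpi(v-\Delta)\}$. By lemma 5(i), the error averaged over the prior and the test label is at least $0.96\cdot0.95/2>0.45$. After averaging over $\xi_0$, some $\rho_v$ has at least this error.

*Part (b).* The label is independent of $x$, and a direct calculation gives $\mathcal E(g)\ge\frac12+\frac14\mathbb E|g(x)-1|$. A successful output therefore satisfies $\mathbb E|\hat g(x)-1|\le8\varepsilon$.

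Let $c_\kappa$ be the sum of the coefficients of $\hat g$ over centers in block $\kappa$, and let $\mathbf c=(c_1,\dots,c_{2p})$. These are functions of the record. For a fresh input, Jensen's inequality over its signs gives

$$\mathbb E_\xi\Big|c_0\Big(\frac4R-\langle v,b(\xi)\rangle\Big)+\langle\mathbf c,b(\xi)\rangle-1\Big|\le8\varepsilon.$$

Since $\mathbb Eb(\xi)=0$, we get $|4c_0/R-1|\le1/2$, so $c_0\ge R/8$. Define

$$\hat q(\xi)=\frac4R+\frac{\langle\mathbf c,b(\xi)\rangle-1}{c_0},$$

with $\hat q=0$ if $c_0=0$. On success, $\mathbb E_\xi|\hat q(\xi)-\langle v,b(\xi)\rangle|\le64\varepsilon/R=\theta/10$. By Markov's inequality, for every $v$,

$$\operatorname{Prob}\{|\hat q(\xi)-\langle v,b(\xi)\rangle|<\theta\}\ge\frac23\cdot\frac9{10}=0.6.\tag{3.7}$$

On the other hand, fix $\xi=\xi_0$. The quantities to be estimated under $v$ and $v-\Delta$ differ by $2\theta$, so no estimate is at distance less than $\theta$ from both. Lemma 5 shows, as before, that the event in equation 3.7 fails with probability at least $0.45$ on average over the prior. This is a contradiction. □

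## 4 Conclusion

For bounded black-box kernels and the hinge loss, finding a kernel expansion that competes with the best Fredholm classifier takes $(R/\varepsilon)^3$ evaluations in the worst case, up to logarithms. The inner kernel is what lowers the exponent from 4, and a positive semidefinite outer kernel lowers it to at most 2. The halving procedure also reduces the cost of ordinary support vector machines under a uniform capacity condition.

Several questions remain. We have not proved matching lower bounds for theorems 3 and 4, or determined the dependence on $\varepsilon$ for outputs other than kernel expansions. Our arithmetic cost is polynomial but exceeds the number of evaluations. We have also not treated the distributed setting raised by Gong et al. (2017).

## Appendix: Implementation of Step 2

The first sketch condition gives $N_k^{-1}\sum_{i\in I_k}|\langle\hat\psi_i,w\rangle|\le3\|w\|$. Hence $\hat F_k$ is $3(k+1)$-Lipschitz. Run projected subgradient descent on $B$ from the origin for $H=9(k+1)^2\gamma^{-2}$ steps, with iterates $w_t$ and subgradients $\nabla_t$. Its regret bound (Zinkevich, 2003), with the optimal constant step size, is

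$$\frac1H\sum_{t=1}^H\langle\nabla_t,w_t-w\rangle\le\frac{3(k+1)}{\sqrt H}=\gamma\qquad(w\in B).$$

Let $\hat w_k$ be the average iterate. Let $T_i$ be the average of the tangent lines of $\phi_i$ used to form the $\nabla_t$. The left side of equation 3.3 then equals

$$\frac1H\sum_{t=1}^H\big[\hat F_k(w_t)+\langle\nabla_t,w-w_t\rangle\big].$$

By convexity and the regret bound, this is at least $\hat F_k(\hat w_k)-\gamma$.

The iterates remain in the span of the sketches, so no further kernel evaluations are needed. A Cholesky factor of $M$ can replace $M^{1/2}$ after an orthogonal change of coordinates. The whole learner thus uses a number of arithmetic operations, square roots, and calls to $\phi$ and its subgradient that is polynomial in $1/\gamma$ and $L$. □
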